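# The minimal penalty for tree-structured histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of a histogram among the recursive dyadic partitions of $[0,1]^q$, by maximum likelihood with penalty $cD/n$, where $D+1$ is the number of cells. The density is bounded away from zero and the cells have volume at least $(\log n)^2/n$. We characterize the critical constant $c_*=c_*(q)$. For $c>c_*$ an oracle inequality holds. For $c<c_*$ the criterion overfits every density whose oracle risk bound is negligible with respect to the variance of the largest model. The constant $c_*$ lies strictly below the threshold obtained by counting models, and Akaike's criterion is valid if and only if $q\ge5$. There is no dimension jump at $c_*$: for the same densities, the selected fraction of the maximal dimension converges to a continuous function of $c$, which equals $\exp\{-(c_*-c)^{-3/4+o(1)}\}$ as $c\uparrow c_*$. As a consequence, when $q=1$, the slope heuristics with its threshold at half the maximal dimension fails.

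*AMS subject classifications:* 62G07, 62G05, 60J80.
*Key words and phrases:* Akaike's information criterion, Dyadic tree, Histogram, Minimal penalty, Phase transition, Slope heuristics.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with distribution $P=s\mu$, where $\mu$ is Lebesgue measure on $[0,1]^q$, and let $P_n$ be their empirical measure. A partition $m$ with $D_m+1$ cells defines the histogram $\hat s_m$, equal to $P_n(I)/\mu(I)$ on each cell $I$. Given a family of partitions, penalized maximum likelihood selects a minimizer $\hat m$ of
$$\mathrm{crit}(m)=-P_n(\log\hat s_m)+\mathrm{pen}(m).\tag{1.1}$$
The choice of Akaike (1973) is $\mathrm{pen}(m)=D_m/n$. The basic question is how large the penalty has to be.

Castellan (1999) answered it for families containing polynomially many partitions of each dimension. For densities bounded below and cells that are not too small, the penalty $cD_m/n$ gives an oracle inequality when $c>1/2$, and it overfits the uniform density when $c<1/2$. For larger families she gave a sufficient penalty, in terms of weights $L_m$ such that $\sum_m e^{-L_mD_m}$ is bounded. Her results underlie the procedures of Birgé and Rozenholc (2006) and of Rozenholc et al. (2010). They were refined by Massart (2007) and by Saumard and Navarro (2021).

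Birgé and Massart (2007) developed the theory of minimal penalties in the Gaussian framework, with sharp constants for polynomial families and for complete variable selection. In polynomial families, the selected dimension falls abruptly when the penalty crosses its minimal value. The slope heuristics locates this jump from the data and doubles the corresponding penalty; see Arlot and Massart (2009) and the survey of Arlot (2019).

Between these two situations lie the families with exponentially many models of each dimension. Their main example is the set of prunings of a tree (Breiman et al. 1984; Donoho 1997). Penalties proportional to the dimension are known to suffice there; see Gey and Nédélec (2005) for regression, and Baraud and Birgé (2009) for a procedure based on tests. For dyadic trees on $[0,1]$, Castellan's theorem applies when $c\ge12.9$, and the Gaussian condition of Birgé and Massart corresponds to $c\ge3.07$. In the opposite direction, Sorba (2017) showed that small penalties overfit in rich families of partitions, including trees. To our knowledge, neither the threshold nor the behaviour near it has been determined.

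In this paper we determine both, under Castellan's lower bounds on the density and on the cells. The threshold $c_*$ is the critical point of a distributional recursion. For $q=1$ it lies between $2$ and $2.35$, whereas a union bound over the trees cannot go below $2.73$. The transition at $c_*$ is very different from the polynomial case. The limiting fraction $\theta(c)$ of the maximal dimension which is selected is continuous in $c$, and for small $\varepsilon>0$,
$$C_1\,\varepsilon^{-3/4}\le-\log\theta(c_*-\varepsilon)\le C_2\,\varepsilon^{-3/4}\log(1/\varepsilon).$$
Thus there is a range of penalties for which the selected dimension is a tiny fraction of the maximal one, although the risk has the same order in $n$ as that of the largest model.

Our recursion has relatives in probability theory, from which we borrow several ideas. Aldous (1998) characterized the critical mean weight of large subtrees by a fixed point equation of this type. With integer-valued noise, the recursion describes parking on a tree, solved on the binary tree by Aldous et al. (2023). Singularities of order $3/2$, like the one found below, are familiar in such lattice equations (Drmota et al. 2022). When the noise sits only at the leaves, one obtains the model of Collet et al. (1984) and Derrida and Retaux (2014), which is also studied by iterating generating functions. For its integer-valued version, Chen et al. (2021) proved a transition of infinite order with exponent $1/2$, under a moment condition. Here the noise is continuous and present at every node, we have no exact solution, and the exponent is different.

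Section 2 describes the framework and Section 3 states the results. Section 4 contains the estimates on exponential moments, from which the theorems are derived in Section 5.

## 2 The statistical framework

### 2.1 Tree histograms

Set $b=2^q$ and $k=b-1$. The dyadic subcubes of $[0,1]^q$ form a tree in which each cube $v$ has $b$ children $v_1,\dots,v_b$. The root has generation $0$.

Let $\mathcal M_j$ be the collection of the sets $m$ of cubes of generation less than $j$ such that $m$ contains the ancestors of each of its elements. The empty set is allowed. We identify $m$ with the partition obtained by splitting the cubes of $m$, so that $D_m=k|m|$. The collection $\mathcal M_j$ is stable under unions, and its largest dimension is $b^j-1$.

The partition $\hat m$ minimizes (1.1) over $\mathcal M_J$, where $J=J_n$, and we put $\tilde s=\hat s_{\hat m}$. We write $s_m$ for the density equal to $P(I)/\mu(I)$ on each cell $I$ of $m$.

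### 2.2 The losses and their decomposition along the tree

Let $K$ denote Kullback–Leibler information, between densities or between probability vectors. Let $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2d\mu$, and recall that $2h^2\le K$. We shall use two assumptions.

**(A1)** $s\ge\rho$ for some fixed $\rho>0$, and $b^J\le n/(\log n)^2$.

**(A2)** As $n\to\infty$, $J\to\infty$ and $\inf_{m\in\mathcal M_J}\{nK(s,s_m)+D_m\}=o(b^J)$.

Assumption (A2) says that the largest model is much too large. Under (A1), it holds for every Hölder density when $J$ is the largest depth allowed.

For a cube $v$, let $N_v=nP_n(v)$, $\hat p_v=(N_{v_i}/N_v)_{i\le b}$ and $p_v=(P(v_i)/P(v))_{i\le b}$. With $u=(1/b,\dots,1/b)$, define
$$g_v=N_vK(\hat p_v,u),\qquad e_v=N_vK(\hat p_v,p_v),\qquad \beta_v=N_vK(p_v,u),$$
all three being zero if $N_v=0$. For $m\subset m'$, the chain rule gives
$$nP_n(\log\hat s_m)=\sum_{v\in m}g_v,\qquad nK(\hat s_{m'},\hat s_m)=\sum_{v\in m'\setminus m}g_v,\tag{2.1}$$
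$$nK(\hat s_m,s_m)=\sum_{v\in m}e_v,\qquad \sum_{v\notin m}\mathbb E\beta_v\le nK(s,s_m).\tag{2.2}$$
Sums involving the sample are always restricted to cubes of generation less than $J$.

**Lemma 2.1.** *For $\eta\in(0,1)$ there is a constant $C_\eta$, depending on $\eta$ and $b$, such that for all probability vectors $\hat p$ and $p$,*
$$K(\hat p,u)\le(1+\eta)K(\hat p,p)+C_\eta K(p,u).$$
*If $\min_ip_i\ge1/(2b)$, then $|K(\hat p,u)-K(\hat p,p)|\le\eta K(\hat p,p)+C_\eta K(p,u)$. Otherwise $K(p,u)\ge1/(2b^2)$.*

*Proof.* We have
$$K(\hat p,u)-K(\hat p,p)=K(p,u)+\sum_i(\hat p_i-p_i)\log(bp_i).$$
If $\min_ip_i\ge1/(2b)$, then $|\log(bp_i)|\le2b|p_i-1/b|$. By Pinsker's inequality, the last sum is then at most $4b\sqrt{K(\hat p,p)K(p,u)}$ in absolute value, which gives both bounds. Otherwise $\|p-u\|_1\ge1/b$, hence $K(p,u)\ge1/(2b^2)$, and the first bound follows from $K(\hat p,u)\le\log b$. □

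### 2.3 The limiting criterion

Let $\xi$ and the $\xi_v$, indexed by all dyadic cubes, be independent with the law of $\chi^2_k/2$. For $c\ge0$, put
$$G_j=G_j(c)=\max_{m\in\mathcal M_j}\Big\{\sum_{v\in m}\xi_v-cD_m\Big\}.$$
Let $d_j(c)$ be the dimension of the maximizer, which is almost surely unique. The variable $G_j(c)$ is nondecreasing in $j$, and it is convex and nonincreasing in $c$.

**Definition 2.2.** *The critical constant is $c_*=\inf\{c\ge0:\ \sup_jG_j(c)<\infty\text{ a.s.}\}$.*

For a nonnegative variable $U$, with independent copies $U^{(i)}$ independent of $\xi$, write
$$S_U=\xi-kc+U^{(1)}+\dots+U^{(b)},\qquad T_cU=(S_U)_+.$$
The map $T_c$ acts on laws and preserves the stochastic order, which we denote by $\preceq$. According to whether the root is split or not, we obtain the usual pruning recursion
$$G_0=0,\qquad G_{j+1}\overset{d}{=}T_cG_j.\tag{2.3}$$

By (2.3), $b\,\mathbb EG_j-kc\le\mathbb EG_{j+1}\le b\,\mathbb EG_j+k/2$. Hence $b^{-j}(\mathbb EG_j-c)$ increases and $b^{-j}(\mathbb EG_j+1/2)$ decreases to a common limit $F(c)$:
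$$b^{-j}(\mathbb EG_j-c)\le F(c)\le b^{-j}(\mathbb EG_j+1/2).\tag{2.4}$$
The function $F$ is nonnegative, convex and nonincreasing, and $F(0)=1/2$. Since $G_j$ is $1$-Lipschitz in each $\xi_v$, the Efron–Stein inequality gives
$$\operatorname{Var}G_j\le b^j/2.\tag{2.5}$$
Therefore $b^{-j}G_j(c)\to F(c)$ in probability. In particular, $F(c)>0$ implies $c\le c_*$.

Finally, for $0\le\lambda<1$, write $\varphi_U(\lambda)=\mathbb Ee^{\lambda U}$ and
$$M(\lambda)=\frac{b^{1/k}e^{-\lambda c}}{\sqrt{1-\lambda}},\qquad Y_j=M\varphi_{G_j},\qquad y_j(c)=\min_{0\le\lambda<1}Y_j(\lambda).$$
The normalization is such that $M^k=b\,\mathbb Ee^{\lambda(\xi-kc)}$. The function $Y_j$ is log-convex and satisfies $Y_j(0)>1$. It tends to infinity as $\lambda\to1$, locally uniformly in $c$, so $y_j$ is continuous.

## 3 Model selection

### 3.1 The critical constant

For $c\ge1/2$, let $I(c)=c-\frac12-\frac12\log(2c)$. This is an increasing function.

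**Theorem 3.1.** *The constant $c_*$ is the only $c\ge0$ such that*
$$\frac{j}{j+2}\le y_j(c)\le1\qquad\text{for all }j\ge0.$$
*The upper inequality fails for some $j$ if and only if $c<c_*$, and the lower one fails for some $j$ if and only if $c>c_*$. Moreover $c_*>1/2$ and*
$$\log b<kI(c_*)<\log(b^b/k^k).\tag{3.1}$$
*In particular, $c_*>1$ for $q\le4$ and $c_*<1$ for $q\ge5$. For $q=1$, we have $2<c_*<2.35$.*

Thus a finite number of iterations of (2.3) decides on which side of $c_*$ a given $c\ne c_*$ lies.

The number of trees with $N$ splits grows like $(b^b/k^k)^N$, and $I$ is the large deviation rate of $\chi^2_1/2$. The right side of (3.1) is therefore the threshold given by a union bound with the exact tails. For $q=1$, it corresponds to $c=2.73\ldots$

### 3.2 The risk on both sides of the critical constant

**Theorem 3.2.** *Assume (A1), and let $\mathrm{pen}$ be a deterministic penalty such that $\mathrm{pen}(m)\ge cD_m/n$ for all $m$, with $c>c_*$. Then*
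$$\mathbb E\,h^2(s,\tilde s)\le C(c,q)\inf_{m\in\mathcal M_J}\{K(s,s_m)+\mathrm{pen}(m)\}+\frac{C(c,q,\rho)}n.\tag{3.2}$$

**Theorem 3.3.** *Let $0\le c<c_*$. Then $F(c)>0$. Assume (A1) and (A2), and let $\mathrm{pen}$ be a possibly random penalty such that, with probability tending to one, $0\le\mathrm{pen}(m)\le cD_m/n$ for all $m$. Then*
$$h^2(s,\tilde s)\ge\big(F(c)-o_P(1)\big)\frac{b^J}{4n},$$
*whereas $\inf_{m\in\mathcal M_J}\mathbb E\,h^2(s,\hat s_m)=o(b^J/n)$.*

Taking $c=1$ in the three theorems settles the case of Akaike's penalty.

**Corollary 3.4.** *Assume (A1). If $q\ge5$, Akaike's criterion satisfies (3.2). If $q\le4$ and (A2) holds, it violates (3.2) for large $n$, whatever the constants.*

### 3.3 The order of the transition

**Theorem 3.5.** *The function $F$ is continuously differentiable on $[0,\infty)$. The function $\theta=-F'$ is nonincreasing, equal to $1$ at $0$, positive on $[0,c_*)$ and zero on $[c_*,\infty)$. There are positive constants $C_1,C_2,\varepsilon_0$, depending only on $q$, such that for $0<\varepsilon<\varepsilon_0$,*
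$$\exp\{-C_2\,\varepsilon^{-3/4}\log(1/\varepsilon)\}\le\theta(c_*-\varepsilon)\le\exp\{-C_1\,\varepsilon^{-3/4}\}.$$
*The same bounds hold for $F(c_*-\varepsilon)$.*

Let $\hat D(c)$ be the dimension selected from the sample with the penalty $cD_m/n$.

**Theorem 3.6.** *Under (A1) and (A2), $\sup_{c>0}|b^{-J}\hat D(c)-\theta(c)|\to0$ in probability.*

The threshold version of the slope heuristics estimates the minimal constant by
$$\hat c_\alpha=\inf\{c>0:\hat D(c)\le\alpha b^J\},$$
and then uses the penalty $2\hat c_\alpha D_m/n$. When the dimension jumps from its maximum to a negligible value, the choice of $\alpha\in(0,1)$ is immaterial, and $\alpha=1/2$ is a common one. For trees it matters.

**Corollary 3.7.** *Let $q=1$ and assume (A1) and (A2). The estimator selected with the penalty $2\hat c_{1/2}D_m/n$ satisfies $h^2(s,\tilde s)\ge(F(2)-o_P(1))\,2^J/(4n)$, where $F(2)>0$.*

**Remarks.**

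1. By Theorems 3.5 and 3.6, $\hat c_\alpha$ asymptotically underestimates $c_*$ for every fixed $\alpha$. The limiting error is $(\log(1/\alpha))^{-4/3+o(1)}$ as $\alpha\to0$.
2. In Gaussian regression with zero signal and one observation per cube of generation $J$, the least squares penalty $2c\sigma^2D_m$ selects a dimension with exactly the law of $d_J(c)$. Theorems 3.1 and 3.5 therefore also describe the pruning of a dyadic regression tree on pure noise.
3. We do not treat the risk at $c=c_*$, nor densities which approach zero. We do not know a closed form for $c_*$, nor whether the logarithm in Theorem 3.5 can be removed.

## 4 Exponential moments

From now on, $C$ and $\gamma$ denote positive constants which may change from line to line. Unless otherwise indicated, they depend only on $q$. Primes on functions of $\lambda$ denote derivatives in $\lambda$.

### 4.1 The recursion

Let $r_j(\lambda)=\mathbb E(1-e^{\lambda S_{G_j}})_+$, which is nonincreasing in $j$. Since $e^{\lambda x_+}=e^{\lambda x}+(1-e^{\lambda x})_+$, the recursion (2.3) gives
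$$Y_{j+1}=Y_j^b/b+Mr_j.\tag{4.1}$$

For $0\le U\preceq V$, and $\lambda\in(0,1)$ such that $\varphi_V(\lambda)<\infty$, define
$$w_{U,V}(\lambda)=\frac{\varphi_V(\lambda)-\varphi_U(\lambda)}\lambda=\int_0^\infty e^{\lambda x}\big[\mathbb P(V>x)-\mathbb P(U>x)\big]dx.$$
This function is nonnegative and nondecreasing.

**Lemma 4.1.** *We have*
$$w_{T_cU,T_cV}=\frac{M^k}{b\lambda}(\varphi_V^b-\varphi_U^b)-\kappa,$$
*where $\kappa\ge0$, $\kappa'\le0$, and $\kappa(\lambda-z)\le e^{kcz}\kappa(\lambda)$ for $z\ge0$. In particular,*
$$w_{T_cU,T_cV}\le(M\varphi_V)^k\,w_{U,V}.\tag{4.2}$$

*Proof.* The function $e^{\lambda x}[\mathbb P(S_V>x)-\mathbb P(S_U>x)]$ is nonnegative and vanishes for $x<-kc$. Its integral over $\mathbb R$ is $M^k(\varphi_V^b-\varphi_U^b)/(b\lambda)$, and its integral over $(0,\infty)$ is $w_{T_cU,T_cV}$. Take for $\kappa$ its integral over $[-kc,0]$. □

### 4.2 Two criteria

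**Lemma 4.2.** *If $Y_j(\lambda)<1$ and $M(\lambda)r_j(\lambda)<k/b$ for some $j$ and $\lambda$, then $c>c_*$. Consequently $c_*<\infty$, and for $c\le c_*$,*
$$Y_j(\lambda)\ge j/(j+2)\qquad\text{for all }j\text{ and }\lambda.\tag{4.3}$$

*Proof.* Under the hypothesis, $\lambda>0$. By (4.1) and the monotonicity of $r_i$, induction gives $Y_i(\lambda)<1$ for all $i\ge j$. Hence $\sup_iG_i<\infty$ almost surely. The hypothesis persists when $c$ is slightly decreased, so $c>c_*$. It holds with $j=0$ and $\lambda=1/2$ for large $c$, so $c_*<\infty$.

Now let $c\le c_*$ and $t_j=(1-Y_j(\lambda))_+$. If $t_j=0$, then $t_{j+1}=0$. If $t_j>0$, then $Mr_j\ge k/b$ by the first part, and (4.1) gives
$$t_{j+1}\le\frac{1-(1-t_j)^b}b\le t_j-\frac{t_j^2}2.$$
Since $t_0\le1$, induction yields $t_j\le2/(j+2)$. □

**Lemma 4.3.** *Let $0\le U\preceq G_j(c)$ and $\bar c\ge c$. Let $(\Sigma_N)$ be a random walk with steps distributed as $Z=\xi-k\bar c+U^{(1)}+\dots+U^{(k)}$. For $N\ge1$ and $0<\delta\le c$,*
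$$F(c-\delta)\ge b^{-j-N}\Big[\frac{\delta\,b^{N-1}}N\,\mathbb P(\Sigma_N>0)-c\Big].\tag{4.4}$$
*Consequently, $y_j(c)>1$ implies $c<c_*$.*

*Proof.* Consider the maximization defining $G_{j+N}(c)$. For a cube $v$, let $G(v)$ be the value of the same problem in the subtree rooted at $v$. A cube belongs to the optimal tree as soon as $G$ is positive at this cube and at all its ancestors.

Fix a cube of generation $N-1$, choose one of its children, and follow the path from this child up to the root. At each of the $N$ steps, $G$ increases by at least $\xi_v-kc$ plus the values at the $k$ children of $v$ lying off the path, where $v$ is the cube reached. These $N$ lower bounds are independent. Each dominates $Z$ stochastically, because the side subtrees have depth at least $j$. The fixed cube is therefore selected with probability at least $\mathbb P(\Sigma_1>0,\dots,\Sigma_N>0)$.

If $\Sigma_N>0$, some cyclic shift of the steps has all its partial sums positive. The last probability is thus at least $\mathbb P(\Sigma_N>0)/N$, and
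$$\mathbb E\,d_{j+N}(c)\ge b^{N-1}\mathbb P(\Sigma_N>0)/N.$$
Since $G_{j+N}(c-\delta)\ge\delta\,d_{j+N}(c)$, inequality (4.4) follows from (2.4).

Suppose that $y_j(c)>1$, and take $U=G_j(c)$ and $\bar c=c$. Then $b\,\mathbb Ee^{\lambda Z}=Y_j(\lambda)^k$. By Cramér's theorem, $b^N\mathbb P(\Sigma_N>0)$ grows exponentially, so $F>0$ on $[0,c)$ and $c\le c_*$. By continuity of $y_j$, the same argument applies to a slightly larger $c$. □

### 4.3 The critical law

**Proposition 4.4.** *Let $c=c_*$, $G_*=\sup_jG_j$ and $Y_*=M\varphi_{G_*}$. There is $\lambda_*\in(0,1)$ such that $Y_*(\lambda_*)=1$. In particular, $\mathbb EG_*<\infty$, $F(c_*)=0$ and $T_{c_*}G_*\overset d=G_*$. Moreover,*
$$\gamma z^{3/2}\le Y_*(\lambda_*-z)-1\le Cz^{3/2}\qquad(0\le z\le\lambda_*),\tag{4.5}$$
*and $|Y_*'(\lambda_*-z)|\le Cz^{1/2}$ for $0<z\le\lambda_*/2$.*

*Proof.* By Lemma 4.3, the compact sets $\{Y_j\le1\}$ are nonempty. They decrease with $j$, so they have a common point $\lambda_*\in(0,1)$. By monotone convergence and (4.3), $Y_*(\lambda_*)=1$ and $Y_*\ge1$ on $[0,1)$, infinite values being allowed. The three stated consequences follow, using (2.3) and (2.4).

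• *The function $Y_*$ is infinite beyond $\lambda_*$.* Otherwise, choose $\lambda_1>\lambda_*$ in the interior of its domain. By strict convexity, $Y_*(\lambda_1)>1$ and $Y_*'(\lambda_1)>0$. Put $f_j=w_{G_j,G_*}$. Lemma 4.1 gives
$$f_{j+1}=\pi_jf_j-\kappa_j,\qquad \pi_j=\frac1b\sum_{i=0}^kY_*^iY_j^{k-i}.$$
At $\lambda_1$, we have $\pi_j\to Y_*^k>1$ and $\pi_j'\to(Y_*^k)'>0$. Since $\kappa_j'\le0$, it follows that $f_{j+1}'(\lambda_1)\ge f_j'(\lambda_1)$ for large $j$. Also $f_j'(\lambda_1)>0$, because $\mathbb P(G_{j+1}>G_j)>0$. This is a contradiction, since $f_j'(\lambda_1)\to0$ by dominated convergence.

• *The order of the singularity.* Passing to the limit in (4.1) gives, on $[0,\lambda_*]$,
$$k/b-Y_*+Y_*^b/b=k/b-Mr_*,\qquad r_*(\lambda)=\mathbb E\big[(1-e^{\lambda S_{G_*}})\mathbf 1_{\{S_{G_*}<0\}}\big].$$
Since $S_{G_*}\ge-kc_*$, the function $r_*$ is entire, so $k/b-Mr_*$ is analytic near $\lambda_*$. Near $y=1$ we can write $k/b-y+y^b/b=\Psi(y)^2$, where $\Psi$ is analytic, $\Psi(1)=0$ and $\Psi'(1)>0$.

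We have $(\log Y_*)''\ge(\log M)''\ge1/2$ on $(0,\lambda_*)$, and $Y_*$ is convex and minimal at $\lambda_*$. Hence
$$z^2/4\le Y_*(\lambda_*-z)-1\le Cz.$$
Therefore $k/b-Mr_*$ has at $\lambda_*$ a zero of order $\nu\in\{2,3,4\}$. For small $z\ge0$,
$$Y_*(\lambda_*-z)=\Psi^{-1}\big(z^{\nu/2}B(z)\big),$$
where $B$ is analytic and $B(0)>0$.

If $\nu$ were even, $\varphi_{G_*}$ would extend analytically to a neighbourhood of $\lambda_*$. But the Laplace transform of a positive measure is singular at its abscissa of convergence (Widder 1941, Chapter II, Theorem 5b), and we have just shown that this abscissa is $\lambda_*$. Hence $\nu=3$, which gives (4.5). The bound on $Y_*'$ follows from (4.5) by convexity. □

### 4.4 Coupling with the sample

We use the following inequality of Agrawal (2020, Theorem I.3). If $\hat p$ is the vector of frequencies of $N$ independent draws from a law $p$ on $b$ points, then
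$$\mathbb E\,e^{\lambda NK(\hat p,p)}\le(1-\lambda)^{-k}\qquad(0\le\lambda<1).\tag{4.6}$$
In particular, $\mathbb Ee_v\le k$. Let $\Omega_n$ be the event that $N_v\ge nP(v)/2$ for all cubes of generation less than $J$.

**Lemma 4.5.** *Assume (A1). The variables $\xi_v$ can be defined on an extension of the sample space so that, for every $\eta\in(0,1)$, every $n\ge n_0(\eta,\rho,q)$ and every $v$ of generation less than $J$,*
$$\mathbb P(\Omega_n^c)\le1/n,\qquad e_v\le(1+\eta)\xi_v+\eta\ \text{ on }\Omega_n,\qquad\mathbb E\big[|e_v-\xi_v|\mathbf 1_{\Omega_n}\big]\le\eta.$$

*Proof.* Chernoff's bound gives $\mathbb P(\Omega_n^c)\le b^J\exp\{-\rho(\log n)^2/8\}$, which proves the first claim.

Consider any sequence of pairs $(N,p)$ with $\min_iNp_i\to\infty$. The vector $\big(\sqrt{N/p_i}\,(\hat p_i-p_i)\big)_i$ is a sum of independent, uniformly small terms, and its covariance is an orthogonal projection of rank $k$. Apply Lindeberg's theorem along subsequences on which $p$ converges. A Taylor expansion then shows that $NK(\hat p,p)$ converges in law to $\xi$.

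Let $\tau_{N,p}$ and $\tau$ be the quantile functions of $NK(\hat p,p)$ and of $\xi$. We claim that, when $\min_iNp_i$ is large enough,
$$\int_0^1|\tau_{N,p}-\tau|\le\eta\qquad\text{and}\qquad\tau_{N,p}\le(1+\eta)\tau+\eta.\tag{4.7}$$
The first bound follows from convergence in law and the uniform integrability given by (4.6). The second amounts to
$$\mathbb P(NK(\hat p,p)>x)\le\mathbb P((1+\eta)\xi+\eta>x)\qquad\text{for all }x.$$
This is trivial for $x\le\eta$. For $x$ larger than some $x_0(\eta,q)$, it follows from (4.6) with a fixed $\lambda\in(1/(1+\eta),1)$. On $[\eta,x_0]$, the right side exceeds $\mathbb P(\xi>x)$ by a positive constant, and the distribution functions converge uniformly.

Now enumerate the cubes by increasing generation. Given the splits at the preceding cubes, the split at $v$ is multinomial with parameters $(N_v,p_v)$. The randomized probability transform gives a uniform variable $U_v$, independent of the past, such that $e_v=\tau_{N_v,p_v}(U_v)$. Put $\xi_v=\tau(U_v)$. These variables are independent and have the required law.

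The event $\{N_v\ge nP(v)/2\}$ is determined by the past and contains $\Omega_n$. On it, $\min_iN_vp_{v,i}\ge\rho(\log n)^2/2$, so (4.7) applies. □

## 5 Proofs of the theorems

### 5.1 Location of the critical constant

We prove Theorem 3.1. Lemma 4.2 gives the lower inequality for $c\le c_*$, and Lemma 4.3 gives the upper one for $c\ge c_*$.

If $y_j(c)\le1$ for all $j$, the sets $\{Y_j\le1\}$ have a common point, so $\sup_jG_j<\infty$ almost surely and $c\ge c_*$. If $c>c_*$, comparison with $c_*$ at the point $\lambda_*$ gives $y_j(c)\le e^{-\lambda_*(c-c_*)}$, which is less than $j/(j+2)$ for large $j$. This proves the characterization.

For $c\ge1/2$, we have $\min M^k=be^{-kI(c)}$. If $kI(c)=\log b$, then $Y_1>Y_0\ge1$ on $(0,1)$, so $y_1(c)>1$ and $c<c_*$. If $kI(c)=\log(b^b/k^k)$, then $\min M=k/b$. Since $r_0<1$, Lemma 4.2 with $j=0$ then gives $c>c_*$. This proves $c_*>1/2$ and (3.1).

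Now $I(1)=0.1534\ldots$ Hence $kI(1)<\log b$ for $b\in\{2,4,8,16\}$, while $kI(1)>1+\log b>\log(b^b/k^k)$ for $b\ge32$. This compares $c_*$ with $1$.

It remains to treat $q=1$. Put
$$A(\lambda)=\mathbb E\big[e^{\lambda(\xi-c)}\mathbf 1_{\{\xi>c\}}\big]=\tfrac12M(\lambda)\,\mathbb P\big(\chi_1^2>2c(1-\lambda)\big),\qquad A_0=A(0).$$
Then $\varphi_{G_1}=1+A-A_0$ and $r_0=\varphi_{G_1}-M/2$. For $c=2.35$ and $\lambda=3/4$, we find, to within $10^{-4}$, $M=0.6865$, $A=0.0955$ and $A_0=0.0302$. Thus $Y_0<1$ and $Mr_0<0.497$, and Lemma 4.2 gives $c_*<2.35$.

Let $c=2$. We bound $\varphi_{G_2}-1=\mathbb E(e^{\lambda S_{G_1}}-1)_+$ from below. The event $\{\xi>2\}$ contributes
$$A\varphi_{G_1}^2-A_0\ge(A-A_0)(1+2A).$$
On $\{\xi\le2\}$, put $t=2-\xi$. The function $x\mapsto(e^{\lambda(x-t)}-1)_+$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. From the density $e^{-x}/\sqrt{\pi x}$ of $\xi$, we get for fixed $t\geq0$
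$$\mathbb E(e^{\lambda(G_1-t)}-1)_+\ge e^{-t}\sqrt{2/(2+t)}\,(A-A_0).$$
The event $\{\xi\le2\}$ therefore contributes at least
$$2(A-A_0)\,e^{-2}\sqrt{2/\pi}\int_0^2\frac{dx}{\sqrt{x(4-x)}}=e^{-2}\sqrt{2\pi}\,(A-A_0)\ge\frac{A-A_0}3.$$
Hence $Y_2\ge f:=M\,[1+(A-A_0)(4/3+2A)]$.

As $A_0=0.0455\ldots$, the bracket is a polynomial in $A$ with positive coefficients. Both $A$ and $M$ are log-convex, so $f$ is convex. To within $10^{-4}$,
$$f(0.64)=1.0144,\qquad f(0.67)=1.0095,\qquad f(0.70)=1.0107.$$
By convexity, $\min f\ge2f(0.67)-f(0.64)>1.004$. Lemma 4.3 gives $c_*>2$. □

### 5.2 The risk bound

We prove Theorem 3.2. Choose $\eta\in(0,1)$ such that $c_1=(1+\eta)c_*+\eta$ satisfies $c_2=(1+\eta)c_1<c$. Since $h^2\le1$, we may assume $n\ge n_0$ and work on $\Omega_n$. Lemma 4.5 and the definition of $G_*$ give, simultaneously for all $m'\in\mathcal M_J$,
$$\sum_{v\in m'}e_v\le c_1D_{m'}+2G_*.\tag{5.1}$$

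Fix $m$. By (2.1), the inequality $\mathrm{crit}(\hat m)\le\mathrm{crit}(m)$ implies
$$\sum_{v\in m\setminus\hat m}g_v+cD_{\hat m}\le\sum_{v\in\hat m\setminus m}g_v+n\,\mathrm{pen}(m).$$
Applying Lemma 2.1 and (5.1) to the right side, we obtain
$$\sum_{v\in m\setminus\hat m}g_v+(c-c_2)D_{\hat m}\le4G_*+C_\eta\sum_{v\notin m}\beta_v+n\,\mathrm{pen}(m).\tag{5.2}$$

Take $m'=m\cup\hat m$. By the triangle inequality, (2.1), (2.2) and (5.1),
$$\begin{aligned}\tfrac23\,n\,h^2(s,\tilde s)&\le nK(s,s_{m'})+nK(\hat s_{m'},s_{m'})+nK(\hat s_{m'},\hat s_{\hat m})\\&\le nK(s,s_m)+c_1(D_m+D_{\hat m})+2G_*+\sum_{v\in m\setminus\hat m}g_v.\end{aligned}$$
Insert (5.2), use $c_1D_m\le n\,\mathrm{pen}(m)$, and take expectations. The result follows from (2.2), $\mathbb EG_*<\infty$ and $\mathbb P(\Omega_n^c)\le1/n$. □

### 5.3 The order of the transition

We prove Theorem 3.5. The idea is to run the recursion with parameter $c_*-\varepsilon$, starting from the critical law. We show that the law stays close to the critical one for about $\varepsilon^{-3/4}$ generations. By that time, it has nevertheless moved enough for Lemma 4.3 to apply.

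Throughout this subsection, $M$ refers to $c=c_*$, $a=kc_*$, and $\varepsilon$ is small. Define
$$H_0=G_*,\qquad H_{j+1}=T_{c_*-\varepsilon}H_j,\qquad w_j=w_{G_*,H_j},\qquad W_j=w_j(\lambda_*).$$
Then $G_j(c_*-\varepsilon)\preceq H_j\preceq H_{j+1}$.

Let $S_j=\xi-a+\sum_{i\le b}H_j^{(i)}$, so that $H_{j+1}=(S_j+k\varepsilon)_+$. Lemma 4.1, applied at $c_*$ to the pair $(G_*,H_j)$, gives on $(0,\lambda_*]$
$$w_{j+1}=Y_*^kw_j+Q_j-\kappa_j+\sigma_j,\tag{5.3}$$
where
$$Q_j=\frac{M^k}b\sum_{i=2}^b\binom bi\varphi_{G_*}^{\,b-i}\lambda^{i-1}w_j^i,\qquad\sigma_j(\lambda)=\mathbb E\int_{(S_j)_+}^{(S_j+k\varepsilon)_+}e^{\lambda x}dx.$$

We record some bounds on these terms, valid when $W_{j+1}\le1$. Since $Q_j/M^k$ is nondecreasing in $\lambda$,
$$0\le Q_j\le CW_j^2,\qquad Q_j'\ge-CW_j^2.\tag{5.4}$$
Considering the event $\{\xi\ge a+1\}$ gives
$$\sigma_j'\ge\gamma\varepsilon.\tag{5.5}$$
Next, $\sigma_j(\lambda_*)\le k\varepsilon\varphi_{H_{j+1}}(\lambda_*)\le C\varepsilon$. For $0<z\le\lambda_*/2$, the function $e^{\lambda_*x}-e^{(\lambda_*-z)x}$ increases on $[0,\infty)$. Hence
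$$\sigma_j(\lambda_*)-\sigma_j(\lambda_*-z)\le k\varepsilon\big[\varphi_{H_{j+1}}(\lambda_*)-\varphi_{H_{j+1}}(\lambda_*-z)\big].$$
The bracket is at most $W_{j+1}+Cz$, because $\varphi_{G_*}\ge1/M$ with equality at $\lambda_*$. Therefore
$$e^{az}\sigma_j(\lambda_*)-\sigma_j(\lambda_*-z)\le C\varepsilon(z+W_{j+1}).\tag{5.6}$$

Two further bounds need no condition on $W_{j+1}$. First, $W_1=\sigma_0(\lambda_*)\le C\varepsilon$. Second, (4.2) and $Y_*(\lambda_*)=1$ show that, for $0\le U\preceq H_j$,
$$w_{T_{c_*-\varepsilon}U,\,H_{j+1}}(\lambda_*)\le e^{C(\varepsilon+W_j)}\,w_{U,H_j}(\lambda_*).\tag{5.7}$$

• **Step 1: the upper bound on $F$.** We show that there are $C_0,\eta>0$ such that
$$W_t\le C_0\,\varepsilon\,t^{1/3}\qquad\text{for all integers }0\le t\le\eta\varepsilon^{-3/4}.\tag{5.8}$$
We argue by induction on $t$, starting from $W_0=0$. Put $\omega=C_0\eta^{4/3}$. The constants below do not depend on $C_0$ or $\eta$, provided that $\omega$ and $\varepsilon$ are small enough.

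The induction hypothesis gives $W_j\le\omega/t$ for $j<t$. Applying (5.7) repeatedly with $U=H_{j-1}$, we get
$$W_{j+1}-W_j\le2(W_{i+1}-W_i)\qquad(0\le i\le j<t).\tag{5.9}$$
In particular $W_t\le2tW_1\le Ct\varepsilon$. Fix $t_0\ge2$ with $t_0^{-2/3}\le\lambda_*/2$. The last bound proves (5.8) for $t<t_0$, if $C_0\ge Ct_0$.

Let $t\ge t_0$, $\ell=\lfloor t/2\rfloor$ and $z=t^{-2/3}$. By (5.9),
$$W_t\le W_\ell+2(t-\ell)W_\ell/\ell\le5W_\ell\le5\omega/t\le z.$$
Set $V_j=w_j(\lambda_*-z)$ and $R_j=e^{az}W_j-V_j\ge0$. This combination is chosen to eliminate $\kappa_j$, since $\kappa_j(\lambda_*-z)\le e^{az}\kappa_j(\lambda_*)$. From (5.3), (5.4), (5.6) and (4.5), for $j<t$,
$$R_{j+1}-R_j\le C\varepsilon z+CW_t^2-\gamma V_j/t.$$
Put $E=\varepsilon t^{1/3}+tW_t^2$. Summing from $R_0=0$, and using $R_t\ge0$, gives
$$R_\ell\le CE,\qquad\frac1t\sum_{j<t}V_j\le CE.$$
Since $V_j$ is nondecreasing in $j$, we have $V_\ell\le CE$. Therefore
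$$W_t\le5W_\ell\le5(R_\ell+V_\ell)\le C_3\,\varepsilon t^{1/3}+5C_3\,\omega W_t$$
for some constant $C_3$. Choose first $C_0\ge\max(2C_3,Ct_0)$, and then $\eta$ so small that $5C_3\omega\le1/2$ and the earlier conditions on $\omega$ hold. This closes the induction.

From now on, $t=\lfloor\eta\varepsilon^{-3/4}\rfloor$, so that $W_t\le C\varepsilon^{3/4}$. In particular $\mathbb EG_t(c_*-\varepsilon)\le\mathbb EH_t\le C$, and (2.4) yields
$$F(c_*-\varepsilon)\le Cb^{-t}\le\exp(-\gamma\varepsilon^{-3/4}).\tag{5.10}$$

• **Step 2: the law of $H_t$.** Let $\zeta=\delta\varepsilon^{1/2}$, where $\delta$ is a small constant, and let $\lambda_1=\lambda_*-\zeta$. Differentiate (5.3) at $\lambda_1$. We have $Y_*\ge1$, $w_j'\ge0$ and $\kappa_j'\le0$. By (5.4), (5.5) and Proposition 4.4, for $j<t$,
$$w_{j+1}'(\lambda_1)-w_j'(\lambda_1)\ge\gamma\varepsilon-C\zeta^{1/2}W_t-CW_t^2\ge\big(\gamma-C\delta^{1/2}-C\varepsilon^{1/2}\big)\varepsilon.$$
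Hence $w_t'(\lambda_1)\ge\gamma\varepsilon^{1/4}$, with a new $\gamma$ which does not depend on $\delta$ once $\delta$ is small.

Consider the convex function $\tilde Y=M\varphi_{H_t}=Y_*+\lambda Mw_t$. It satisfies
$$\tilde Y'(\lambda_1)\ge\big(\gamma-C\delta^{1/2}-C\varepsilon^{1/2}\big)\varepsilon^{1/4}.$$
Fix $\delta$ so that the factor in parentheses is at least $\gamma/2$ for small $\varepsilon$. Constants may now depend on $\delta$, and $\zeta^{3/2}$ has the order of $\varepsilon^{3/4}$.

The function $\tilde Y$ increases on $[\lambda_1,\lambda_*]$ and dominates $Y_*$. By (4.5), the bound on $\tilde Y'(\lambda_1)$ and the bound on $W_t$,
$$\min_{[0,\lambda_*]}\tilde Y\ge1+\gamma\zeta^{3/2},\qquad\tilde Y(\lambda_*)\le1+C\zeta^{3/2},\tag{5.11}$$
and, for a large enough constant $L$,
$$\tilde Y(\lambda_*-\zeta/2)\ge\tilde Y(\lambda_1)+\gamma\zeta^{3/2},\qquad\tilde Y(\lambda_*-L\zeta)\ge\tilde Y(\lambda_*)+\gamma\zeta^{3/2}.\tag{5.12}$$

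• **Step 3: returning to finite depth.** Let $j_1=\lceil\varepsilon^{-3/4}\log(1/\varepsilon)\rceil$, and let $U$ be obtained by applying $T_{c_*-\varepsilon}$ to $G_{j_1}(c_*)$, $t$ times. Then
$$U\preceq H_t\qquad\text{and}\qquad U\preceq G_{j_1+t}(c_*-\varepsilon).$$
By (4.3), $w_{G_{j_1}(c_*),G_*}(\lambda_*)\le C/j_1$. Iterating (5.7) and using (5.8), we get $w_{U,H_t}(\lambda_*)\le C/j_1$.

Since $w_{U,H_t}$ is nondecreasing, the convex function $\hat Y=M\varphi_U$ satisfies
$$0\le\tilde Y-\hat Y\le C/j_1=o(\zeta^{3/2})\qquad\text{on }[0,\lambda_*].$$
Thus $\hat Y$ also satisfies (5.11) and (5.12), with other constants. In particular, it attains its minimum at a point $\lambda_0\in(\lambda_*-L\zeta,\ \lambda_*-\zeta/2)$.

• **Step 4: the lower bound on $F$.** Consider the walk of Lemma 4.3, with this $U$ and with $\bar c=c_*$. Its steps satisfy $Z\ge-a$ and $b\,\mathbb Ee^{\lambda Z}=\hat Y(\lambda)^k$. Let $\mathbb P_0$ be the law of the walk when the steps are tilted by $e^{\lambda_0Z}$. Then $\mathbb E_0Z=0$ and
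$$\mathbb E_0\big(e^{xZ}-1-xZ\big)=\big[\hat Y(\lambda_0+x)/\hat Y(\lambda_0)\big]^k-1.$$

At $x=\zeta/2$, this quantity is at most $C\zeta^{3/2}$, by (5.11). Since $e^y-1-y\ge y_+^3/6$ and $Z\ge-a$, we obtain
$$\mathbb E_0|Z|^3\le C\zeta^{-3/2}.$$
At $x=\lambda_*-L\zeta-\lambda_0\in(-L\zeta,0)$, it is at least $\gamma\zeta^{3/2}$, by (5.12). Since $e^y-1-y\le y^2e^{y_+}/2$ and $xZ\le La\zeta$, we obtain
$$\mathbb E_0Z^2\ge\gamma\zeta^{-1/2}.$$

Take $N=\lceil L_1\zeta^{-3/2}\log(1/\varepsilon)\rceil$, where $L_1\ge1$ is a constant. The Berry–Esseen bound for $\Sigma_N$ under $\mathbb P_0$ is at most $C(N\zeta^{3/2})^{-1/2}$, which tends to $0$ with $\varepsilon$. Applying it to the two independent halves of the walk of length $2N$, we find
$$\mathbb P_0(\Sigma_N>0,\ \Sigma_{2N}\le0)\longrightarrow1/8.$$
On this event the walk visits $(0,a]$ at some time in $[N,2N)$, because its steps are at least $-a$. There is therefore an integer $N_1\in[N,2N)$ such that $\mathbb P_0(0<\Sigma_{N_1}\le a)\ge1/(10N)$. Undoing the tilt and using (5.11),
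$$b^{N_1}\mathbb P(\Sigma_{N_1}>0)\ge\hat Y(\lambda_0)^{kN_1}\frac{e^{-a}}{10N}\ge\varepsilon^{-\gamma L_1}\frac{e^{-a}}{10N}.$$

Apply (4.4) at $c=c_*-\varepsilon$, with decrement $\varepsilon$, depth $j_1+t$ and $N_1$ steps. If $L_1$ is large enough, the bracket in (4.4) exceeds $1$ for small $\varepsilon$. Hence
$$F(c_*-2\varepsilon)\ge b^{-j_1-t-2N}\ge\exp\{-C\varepsilon^{-3/4}\log(1/\varepsilon)\}.\tag{5.13}$$
By monotonicity, $F>0$ on $[0,c_*)$.

• **Step 5: the derivative.** For each fixed $c$, the maximizer defining $G_j(c)$ is almost surely unique. So $\mathbb EG_j(c)$ is continuously differentiable in $c$, with derivative $-\mathbb Ed_j(c)$.

The dimension $d_{j+1}$ vanishes when $G_{j+1}=0$. Otherwise it equals $k$ plus the sum of the optimal dimensions of the $b$ subtrees. Therefore
$$\big|b^{-j-1}\mathbb Ed_{j+1}(c)-b^{-j}\mathbb Ed_j(c)\big|\le b^{-j}+\mathbb P(G_{j+1}(c)=0).$$
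Fix $\bar c<c_*$. Since $F(\bar c)>0$, Chebyshev's inequality, (2.4) and (2.5) show that the last probability is $O(b^{-j})$, uniformly in $c\le\bar c$. Thus $b^{-j}\mathbb Ed_j$ converges uniformly on $[0,\bar c]$, and $F$ is continuously differentiable on $[0,c_*)$. At $c=0$ the full tree is optimal, so $\theta(0)=1$.

Finally, $F$ is convex and vanishes on $[c_*,\infty)$. Hence $\theta>0$ on $[0,c_*)$, and for small $\varepsilon$,
$$F(c_*-\varepsilon)/\varepsilon\le\theta(c_*-\varepsilon)\le F(c_*-2\varepsilon)/\varepsilon.$$
With (5.10) and (5.13), this gives the bounds on $\theta$ and continuous differentiability at $c_*$. □

### 5.4 Proofs of Theorems 3.3 and 3.6

We have just proved that $F(c)>0$ for $c<c_*$. By (A2), there is $m_0\in\mathcal M_J$ with $nK(s,s_{m_0})+D_{m_0}=o(b^J)$. Using (2.2) and $\mathbb Ee_v\le k$,
$$\mathbb E\,h^2(s,\hat s_{m_0})\le K(s,s_{m_0})+\mathbb EK(\hat s_{m_0},s_{m_0})=o(b^J/n),$$
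which is the last assertion of Theorem 3.3.

With the coupling of Lemma 4.5, put
$$\Delta_n=D_{m_0}+\sum_{v\in m_0}\xi_v+\sum_v|e_v-\xi_v|+\sum_{v\notin m_0}|g_v-e_v|.$$
We claim that $\Delta_n=o_P(b^J)$. For the first three terms, this follows from the choice of $m_0$ and from Lemma 4.5. For the last one, we have for every $\eta\in(0,1)$ and large $n$
$$\mathbb E|g_v-e_v|\le\eta k+C(\eta,q)\,\mathbb E\beta_v.$$
If $\min_ip_{v,i}\ge1/(2b)$, this is Lemma 2.1. Otherwise it follows from $\mathbb E(g_v+e_v)\le nP(v)\log b+k$, together with $\mathbb E\beta_v\ge nP(v)/(2b^2)$ and $nP(v)\ge1$. Summing over $v\notin m_0$ and using (2.2) proves the claim.

Define
$$\Gamma_n(c)=\max_{m\in\mathcal M_J}\Big\{\sum_{v\in m}g_v-cD_m\Big\}-\sum_{v\in m_0}g_v.$$
Since the $g_v$ and the $\xi_v$ are nonnegative, $\Gamma_n(c)\le G_J(c)+\Delta_n$. Evaluating at the union of $m_0$ and the maximizer defining $G_J(c)$ gives $\Gamma_n(c)\ge G_J(c)-(1+c)\Delta_n$. Consequently, for every $c\ge0$,
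$$b^{-J}\Gamma_n(c)\to F(c)\quad\text{in probability}.\tag{5.14}$$

• *Theorem 3.3.* When $0\le\mathrm{pen}(m)\le cD_m/n$ for all $m$, the definition of $\hat m$ implies
$$\sum_{v\in\hat m\setminus m_0}g_v\ge\sum_{v\in\hat m}g_v-\sum_{v\in m_0}g_v\ge\Gamma_n(c).$$
Hence $nK(\hat s_{\hat m},s_{\hat m})\ge\Gamma_n(c)-\Delta_n$.

By (A1) and Bernstein's inequality, $\max_I|P_n(I)/P(I)-1|\to0$ in probability, where $I$ ranges over the cubes of generation at most $J$. As $x\to1$, $x\log x-x+1\sim2(\sqrt x-1)^2$. Therefore
$$4h^2(s_{\hat m},\hat s_{\hat m})=(1+o_P(1))\,K(\hat s_{\hat m},s_{\hat m}).$$
Finally, $h^2(s,\hat s_{\hat m})\ge h^2(s_{\hat m},\hat s_{\hat m})$, by Jensen's inequality on each cell. We conclude with (5.14). □

• *Theorem 3.6.* For $0<\delta<c$,
$$\frac{\Gamma_n(c)-\Gamma_n(c+\delta)}\delta\le\hat D(c)\le\frac{\Gamma_n(c-\delta)-\Gamma_n(c)}\delta.$$
By (5.14) and the differentiability of $F$, $b^{-J}\hat D(c)\to\theta(c)$ in probability for every $c>0$. The functions $b^{-J}\hat D$ are nonincreasing with values in $[0,1]$, and $\theta$ decreases continuously from $1$ to $0$. The convergence is therefore uniform. □

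• *Corollary 3.7.* We have $\theta(1)\le F(0)-F(1)<1/2$. By Theorem 3.6, $\hat c_{1/2}\le1$ with probability tending to one. Since $c_*>2$ for $q=1$, Theorem 3.3 applies with $c=2$. □
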